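# Exact Minimax Regret of the Joint Sparsity Random Effects Model for Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the joint sparsity random effects model, $m$ regression tasks draw their coefficients from one Gaussian law, whose covariance is diagonal with at most $s$ non-zero entries out of $d$. Balasubramanian, Yu and Zhang showed that the prediction error of the oracle ridge estimator can be approached asymptotically when all tasks share an incoherent design with a fixed number of rows. We determine the exact price of not knowing the covariance. As $m\to\infty$ and $d/s\to\infty$, at any relative speed, the minimax excess error per task over the worst designs is $(1+o(1))\sigma^2 s\,t^2/(1+t)$, where $t-\ln(1+t)=2\ln(ed/s)/m$. When $m\gg\ln(d/s)$, this equals $(4+o(1))\sigma^2s\ln(d/s)/m$. The upper bound is non-asymptotic and allows arbitrary task-specific designs and unbounded variances. The lower bound holds for every nearly orthogonal design. The proof rests on a sharp inequality between regret and mutual information for mixtures of centered Gaussians, and on a bound showing that $s$ arbitrary variance components can be learned with total regret $O(\sigma^2s)$.

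## 1 Introduction

When many regression tasks depend on the same few features, they can share a quadratic regularizer as well as a support. Balasubramanian, Yu and Zhang [1] formalized this with a random effects model, in which the best regularizer is given by the covariance of the coefficients. Their main result (Theorems 4.1 and 4.2 and Corollary 1 of [1]) is that a two-step procedure has vanishing *regret*, meaning excess prediction error over the ridge estimator that knows the covariance. It requires a common design, a fixed sample size per task, a mutual coherence condition, and $\sqrt s\ln d/m\to0$. No rate is stated, and weakening the coherence condition is left open.

This paper removes all conditions on the designs and finds the smallest possible regret, including its constant. Put $L=\ln(ed/s)$. As $m\to\infty$ and $d/s\to\infty$, we prove that

$$\sup_{\text{designs}}\ \inf_{\text{estimators}}\ \sup_{s\text{-sparse variances}}\ \text{regret per task}=(1+o(1))\,\sigma^2s\,\frac{t^2}{1+t},\qquad t-\ln(1+t)=\frac{2L}{m},\quad t>0. \tag{1}$$

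The right side is asymptotic to $4\sigma^2sL/m$ when $m\gg L$, and to $2\sigma^2sL/m$ when $m\ll L$. This is a statistical result. Our estimator differs from the convex procedure of [1], and we do not claim that it can be computed in polynomial time.

**Related work:** For fixed jointly sparse coefficients, a prediction error of order $\sigma^2s(1+\ln d/m)$ per task is attained by group Lasso under a restricted eigenvalue condition [16], and by exponential weighting without one [20]. These bounds do not vanish with $m$, so they do not show that the oracle error is approached. For a common design with $n$ rows and $m>n+1$, the Efron–Morris estimator [9] has regret at most $\sigma^2n(n+1)/m$, but it makes no use of sparsity. Jin, Balasubramanian and Paul [13] extend [1] to random designs in proportional asymptotics. They obtain the limiting risk and rates for covariance estimation under spectral assumptions.

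The closest design-free results come from aggregation. One can compete with $M$ linear smoothers at total cost $4\sigma^2\ln M$ for projections [14], $8\sigma^2\ln M$ under commutativity conditions [7], and $60\sigma^2\ln M$ for arbitrary contractions [2]. Applied to a grid of variances, the last bound gives the order $sL/m$ plus a discretization term that depends on the range and mesh of the grid. Bellec and Yang [3] remove that term for a single tuning parameter. These results hold for every fixed signal, whereas ours use the random effects model. They do not yield (1).

Exact constants are known for the minimax *risk* of a single sparse vector under orthogonal [8] or Gaussian [12] designs. In nonparametric empirical Bayes, regret is compared with Hellinger distance up to logarithmic factors; see [6]. We know of no earlier exact constant for the regret in the present model.

The paper has three theoretical contributions. First, we bound the Bayes regret of any finite mixture of centered Gaussian priors by a sharp function of mutual information and rank. Second, we show that learning $s$ variance components costs $O(\sigma^2s)$ in total, with no logarithmic factor and no bound on their size. Third, we combine these results with a matching lower bound to obtain (1).

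## 2 Joint Sparsity Random Effects Model and Regret

For $\ell=1,\dots,m$ we observe

$$y^{(\ell)}=X^{(\ell)}\bar\beta^{(\ell)}+\epsilon^{(\ell)},\qquad \bar\beta^{(\ell)}\sim N(0,\Omega),\qquad \epsilon^{(\ell)}\sim N(0,\sigma^2I),$$

with all coefficient and noise vectors independent. The designs $X^{(\ell)}\in\mathbb R^{n^{(\ell)}\times d}$ are fixed and $\sigma$ is known. The covariance $\Omega=\mathrm{diag}(\omega)$, $\omega\in[0,\infty)^d$, is unknown.

Stacking the tasks gives $y=f+\epsilon$, where

$$f\sim N(0,K_\omega),\qquad K_\omega=\sum_j\omega_jK_j. \tag{2}$$

Here $K_j$ is block diagonal with blocks $x_j^{(\ell)}x_j^{(\ell)\top}$, and $x_j^{(\ell)}$ is the $j$-th column of $X^{(\ell)}$. Thus $K_j\succeq0$ and $\operatorname{rank}K_j\le m$. Our upper bound uses nothing else about the designs.

The oracle ridge predictor is $E_\omega[f\mid y]=G_\omega y$, where $G_\omega=K_\omega(K_\omega+\sigma^2I)^{-1}$. On a task with design $X$, its error is

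$$\sigma^2\big\|X\Omega^{1/2}(\Omega^{1/2}X^\top X\Omega^{1/2}+\sigma^2I)^{-1/2}\big\|_F^2 .$$

This is the benchmark of [1] at the optimal value $\lambda=\sigma^2$. (The leading factor $\sigma^2$ appears in the proof there, though not in the statement.) The regret per task of a predictor $\hat f(y)$ is

$$\mathrm{Reg}(\hat f,\omega)=\frac1m\Big(E_\omega\|\hat f-f\|^2-E_\omega\|G_\omega y-f\|^2\Big)=\frac1mE_\omega\|\hat f-G_\omega y\|^2 .$$

Projecting onto the column spaces of the designs cannot increase the regret, so $\hat f$ may always be taken of the form $(X^{(\ell)}\hat\beta^{(\ell)})_\ell$. For $1\le s\le d$ and $X=(X^{(\ell)})_\ell$, define

$$\mathcal R_s(X)=\inf_{\hat f}\ \sup_{|\mathrm{supp}(\omega)|\le s}\mathrm{Reg}(\hat f,\omega).$$

Our bounds involve three increasing functions on $[0,\infty)$:

$$\psi(t)=\frac{t^2}{1+t},\qquad \Lambda(t)=t-\ln(1+t)=\int_0^t\psi(u)\frac{du}u,\qquad \Phi=\psi\circ\Lambda^{-1}.$$

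Since $\Phi'(\Lambda(t))=(2+t)/(1+t)$, the function $\Phi$ is concave and $x\le\Phi(x)\le2x$. Moreover $\Phi(x)/x$ tends to $2$ at zero and to $1$ at infinity. We also use $a^2\psi(t)\le\psi(at)\le a\psi(t)$ for $0\le a\le1$.

Throughout, $c$ and $C$ are positive absolute constants, $H$ is entropy, $\mathrm{MI}$ is mutual information, and $\ln_+=\max(\ln,0)$. By rescaling we set $\sigma=1$, except where $\sigma$ is displayed.

## 3 Joint Sparsity via Covariance Averaging

Let $\pi$ be a finitely supported prior on $\omega$. Its Bayes predictor has two steps:

- Step 1: Compute the posterior $\pi(\omega\mid y)$ from all the tasks.
- Step 2: Average the ridge predictors, returning $\bar G(y)y$ with $\bar G(y)=\sum_\omega\pi(\omega\mid y)G_\omega$.

The total Bayes regret of this rule is

$$B(\pi)=E\|(G_\omega-\bar G(y))y\|^2=\inf_{\hat f}\ m\,E_\pi\mathrm{Reg}(\hat f,\omega).$$

Our estimator is obtained from bounds on these rules by a standard minimax argument.

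**Lemma 1.** *Let $\mathcal W$ be a set of variance vectors containing $0$, and let $b:\mathcal W\to[0,\infty)$. Suppose that $B(\pi)\le mE_\pi b(\omega)$ for every finitely supported $\pi$ on $\mathcal W$. Then some $\hat f$ satisfies $\mathrm{Reg}(\hat f,\omega)\le b(\omega)$ for all $\omega\in\mathcal W$.*

*Proof.* In the space $L^2$ of the law of $y$ under $\omega=0$, consider the sets $\{\hat f:\mathrm{Reg}(\hat f,\omega)\le b(\omega)+\varepsilon\}$, for $\omega\in\mathcal W$ and $\varepsilon>0$. They are convex, and closed by Fatou's lemma, hence weakly closed. Those with $\omega=0$ are balls, hence weakly compact. It therefore suffices to show that finite intersections are non-empty.

Fix a finite $\mathcal F\subset\mathcal W$ containing $0$. The vectors in $\mathbb R^{\mathcal F}$ that dominate the regret vector of some predictor form a convex, upward closed set. If $b+\varepsilon$ lay outside it, a separating hyperplane would give a prior on $\mathcal F$ with $B(\pi)/m\ge E_\pi b+\varepsilon$, a contradiction. □

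Write $B(\gamma)$ for the Bayes regret when $\omega\sim\pi$ is replaced by $\gamma\omega$, so that $B(1)=B(\pi)$. We use two published identities. Let $f$ be a random vector with all moments finite, let $y_\gamma=\sqrt\gamma f+\epsilon$, and put $\mathrm{mmse}(\gamma)=E\|f-E[f\mid y_\gamma]\|^2$. Then, by [10] and [18] respectively,

$$\frac d{d\gamma}\mathrm{MI}(f;y_\gamma)=\frac12\mathrm{mmse}(\gamma),\qquad \frac d{d\gamma}\mathrm{mmse}(\gamma)=-E\operatorname{tr}\big[\mathrm{Cov}(f\mid y_\gamma)^2\big]. \tag{3}$$

The quantity $B(\gamma)/\gamma$ is the difference between the mmse without and with knowledge of $\omega$. Also $\mathrm{MI}(\omega;y)=\mathrm{MI}(f;y)-\mathrm{MI}(f;y\mid\omega)$. Hence, for any function $S$ of $\omega$,

$$2\,\mathrm{MI}(\omega;y)=\int_0^1B(\gamma)\frac{d\gamma}\gamma,\qquad 2\,\mathrm{MI}(S;y)=\int_0^1\big(B(\gamma)-B_S(\gamma)\big)\frac{d\gamma}\gamma. \tag{4}$$

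Here $B_S(\gamma)\le B(\gamma)$ is the Bayes regret when $S$ is revealed. The second formula follows from the first by the chain rule.

## 4 Theoretical Analysis

We first bound the regret from above for all designs. We then show that nearly orthogonal designs attain the bound.

### 4.1 Prediction Error

The first two theorems hold in model (2) for arbitrary positive semi-definite matrices $K_j$ of any size. They are proved in Appendices A and B.

**Theorem 4.1.** *Let $\pi$ be finitely supported, and let $r>0$ satisfy $E_\pi\operatorname{rank}K_\omega\le r$. Define $t(\gamma)\ge0$ by $B(\gamma)=r\psi(t(\gamma))$. Then $t(\gamma)/\gamma$ is non-increasing on $(0,\infty)$. Consequently,*

$$B(\pi)\le r\,\Phi\Big(\frac{2\,\mathrm{MI}(\omega;y)}r\Big)\le4\,\mathrm{MI}(\omega;y).$$

The factor $4$ cannot be reduced. Indeed $B(\gamma)/\gamma^2\to E\|K_\omega-EK_\omega\|_F^2$ as $\gamma\to0$, so by (4) the ratio of regret to information tends to $4$ whenever $K_\omega$ is not constant.

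Theorem 4.1 alone is not enough, because the information in $s$ unrestricted variances is unbounded. The next theorem shows that the regret they cause is nevertheless bounded.

**Theorem 4.2.** *There is an absolute constant $C_0$ such that, for any $K_1,\dots,K_s\succeq0$ and any finitely supported prior on $[0,\infty)^s$, we have $B(\pi)\le C_0s$.*

Together these give the main upper bound.

**Theorem 4.3.** *For all $m\ge1$, all $1\le s\le d$, and all designs $X^{(1)},\dots,X^{(m)}$,*

$$\mathcal R_s(X)\le\Big(1+\frac{C\ln(eL)}L\Big)\,\sigma^2s\,\Phi\Big(\frac{2L}m\Big),\qquad L=\ln\frac{ed}s .$$

*In particular, $\mathcal R_s(X)\le\sigma^2s\,(4L+C\ln(eL))/m$.*

*Proof.* Let $\pi$ be a finitely supported prior on $s$-sparse vectors, and let $S=\mathrm{supp}(\omega)$. Then $H(S)\le\ln\sum_{k\le s}\binom dk\le sL$. Theorem 4.2 gives $B_S(\gamma)\le C_0s$ for every $\gamma$. Theorem 4.1, with $r=sm$ and $t=t(1)$, gives $B(\gamma)\ge sm\psi(\gamma t)$ for $\gamma\le1$.

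Put $x=m\Lambda(t)$, so that $m\psi(\gamma t)\le2\gamma x$. The second integrand in (4) is non-negative, and therefore

$$2L\ge\int_0^1\big(m\psi(\gamma t)-C_0\big)_+\frac{d\gamma}\gamma\ge x-\int_0^1\min\Big\{2x,\frac{C_0}\gamma\Big\}d\gamma\ge x-C_0\Big(1+\ln_+\frac{2x}{C_0}\Big).$$

This gives first $x\le CL$, and then $x\le2L+C\ln(eL)$. Since $B(\pi)=sm\Phi(x/m)$, the claim follows from the concavity of $\Phi$ and Lemma 1. □

**Corollary 1.** *For fixed $\sigma$, the oracle prediction error is asymptotically attainable for arbitrary designs whenever $s\ln(ed/s)/m\to0$. If the tasks share one design, the bound of Theorem 4.3 holds for each task separately.*

For the second statement, average the estimator over permutations of the tasks. By convexity the regret does not increase, and it becomes the same for every task.

The coherence condition of [1] forces $s\le n$, and $n$ is fixed there. Hence the hypotheses of [1] imply $sL/m\to0$, and Corollary 1 covers that whole regime.

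The sparsity need not be known.

**Corollary 2.** *For each $0<\varepsilon\le1$ there is one estimator such that, for every $s$ and every $s$-sparse $\omega$,*

$$\mathrm{Reg}(\hat f,\omega)\le(1+\varepsilon)\mathcal R_s(X)+\frac{6\sigma^2s}{\varepsilon m}.$$

*Proof.* Take any finitely supported prior and let $k=\max\{1,|\mathrm{supp}(\omega)|\}$. Comparison with the law $2^{-k}$ gives $H(k)\le(\ln2)Ek$. We have $B_k(\gamma)\le mE\mathcal R_k(X)$, and Theorem 4.1 gives $B(\gamma)\ge\gamma^2B(\pi)$ for $\gamma\le1$. Restricting the second integral in (4) to $\gamma^2\ge1/(1+\varepsilon)$ yields

$$\frac{\varepsilon B(\pi)}{2(1+\varepsilon)}\le2H(k)+\frac\varepsilon2\,mE\mathcal R_k(X).$$

Now apply Lemma 1. □

### 4.2 Nearly Orthogonal Designs Are Least Favorable

**Definition 1.** *For designs with unit columns, let $\delta$ be the largest operator norm of $X_J^{(\ell)\top}X_J^{(\ell)}-I$, over all tasks $\ell$ and all column sets $J$ with $|J|\le s+1$.*

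**Theorem 4.4.** *(a) Suppose that $m\to\infty$, $d/s\to\infty$, and the designs have unit columns with $\delta^2(1+L/m)\to0$. Then*

$$\mathcal R_s(X)\ge(1-o(1))\,\sigma^2s\,\Phi(2L/m).$$

*(b) If $X^{(\ell)}=I_d$ for all $\ell$, then $\mathcal R_s(X)\ge c\,\sigma^2sL/m$ for all $m\ge1$ and $1\le s\le d$.*

The proof is in Appendix C. Part (a) includes designs with $n\ll d$. For example, a common Gaussian design with normalized columns and $n\gg sL$ has $\delta^2=O(sL/n)$ with high probability. Theorems 4.3 and 4.4 give the following.

**Corollary 3.** *Formula (1) holds, and its value is attained asymptotically by every sequence of designs in Theorem 4.4(a). Moreover, for all $m$, $d$ and $s$,*

$$c\,\sigma^2\frac{sL}m\le\sup_X\mathcal R_s(X)\le C\sigma^2\frac{sL}m .$$

Thus $s\ln(ed/s)/m\to0$ is necessary as well as sufficient for the regret to vanish on all designs. In particular, once $n$ may grow, the condition $\sqrt s\ln d/m\to0$ is insufficient for every estimator, even at zero coherence.

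## 5 Discussion and Future work

We determined the minimax regret of the joint sparsity random effects model. To first order, no correlation among the features and no difference among the designs makes the regret larger than in the normal means model.

Three questions remain: (i) whether a polynomial-time estimator attains Theorem 4.3 for every design; (ii) the exact constant when $m$ or $d/s$ stays bounded, where we obtain only the order; and (iii) extensions to unknown $\sigma$ and to non-Gaussian effects.

## A Proof of Theorem 4.1

We derive a differential inequality in $\gamma$. This follows the strategy behind the single-crossing property of the mmse [11], but the inequality needed for the regret is different.

If $K_\omega$ is almost surely constant, there is nothing to prove. Otherwise $B(\gamma)>0$ for all $\gamma>0$, and $t(\gamma)$ is differentiable.

Work at $\gamma=1$, and write $B=B(1)$, $G=G_\omega$ and $P=I-G=(I+K_\omega)^{-1}$. Let $\langle\cdot\rangle$ denote the posterior mean, and put

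$$D=G-\bar G,\qquad W=\langle D^2\rangle,\qquad V=\langle Dyy^\top D\rangle .$$

Then $\langle D\rangle=0$, $0\preceq\bar G\preceq I$, and $B=E\operatorname{tr}V$. Also $\mathrm{Cov}(f\mid y,\omega)=G$ and $\mathrm{Cov}(f\mid y)=\bar G+V$. Applying (3) to $B(\gamma)/\gamma$ gives

$$B'(1)-B=E\operatorname{tr}G^2-E\operatorname{tr}(\bar G+V)^2\le E\operatorname{tr}W-2E\operatorname{tr}\bar GV. \tag{5}$$

**Integration by parts.** Let $D'$ be a conditionally independent copy of $D$ given $y$, and let $\langle\cdot\rangle'$ average over this copy. The gradient of $\ln\pi(\omega\mid y)$ in $y$ is $Dy$. Hence

$$\partial_b\bar G=-\partial_bD=\langle D'(D'y)_b\rangle',\qquad \partial_b(Dy)=(D-V)e_b .$$

Put $\xi=DPy+Wy$. Let $F(\omega,y)$ be a smooth vector field which, with its derivatives, grows at most polynomially. Given $\omega$ we have $y\sim N(0,P^{-1})$, so Gaussian integration by parts applied to $DF$ gives

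$$E\,F^\top\xi=E\sum_be_b^\top D\,\partial_bF .$$

We take $F=Dy$, $F=\bar GDy$ and $F=\xi$ in turn. Terms linear in $D$ vanish after conditioning on $y$. With $q=E\,y^\top D'DD'Dy$, we obtain

$$\begin{aligned}
E\,(Dy)^\top\xi&=E\operatorname{tr}D(D-V)=E\operatorname{tr}W,\\
E\,(\bar GDy)^\top\xi&=q+E\operatorname{tr}D\bar G(D-V)=q+E\operatorname{tr}\bar GW,\\
E\|\xi\|^2&=E\operatorname{tr}D^2P-E\,y^\top D'DD'Py=E\operatorname{tr}W-E\operatorname{tr}D^2G+q .
\end{aligned}$$

In the last line, $Wy$ contributes nothing because it depends only on $y$, and we used $P=(I-\bar G)-D$.

Fix $\kappa\in[0,1]$ and expand

$$E\big\|\big((1-\kappa)I+\tfrac12\bar G\big)Dy-\xi\big\|^2\ge0 .$$

The coefficient $\frac12$ makes $q$ cancel. Using $\bar G^2\preceq\bar G$, we get

$$(1-2\kappa)E\operatorname{tr}W+E\operatorname{tr}\bar GW+E\operatorname{tr}D^2G\le(1-\kappa)^2B+\big(\tfrac54-\kappa\big)E\operatorname{tr}\bar GV. \tag{6}$$

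**The rank constraint.** Let $p(\mu)=(3\kappa/2-\mu)_+$. Since $W=\langle DG\rangle\succeq0$,

$$\tfrac{3\kappa}2\operatorname{tr}W-\operatorname{tr}\bar GW-\langle\operatorname{tr}D^2G\rangle\le\big\langle\operatorname{tr}[p(\bar G)DG-D^2G]\big\rangle .$$

Let $(x_i,u_i)$ and $(\mu_k,v_k)$ be orthonormal eigensystems of $G$ and $\bar G$. The trace on the right equals

$$\sum_{i,k}(u_i^\top v_k)^2\ x_i(x_i-\mu_k)\big(p(\mu_k)-x_i+\mu_k\big).$$

Consider the factor $x(x-\mu)(p(\mu)-x+\mu)$ for $x,\mu\ge0$. It vanishes if $x=0$, and it is non-positive if $x\le\mu$ or $p(\mu)=0$. In the remaining case it is at most $x^2(3\kappa/2-x)_+\le\kappa^3/2$. The trace is therefore at most $(\kappa^3/2)\operatorname{rank}G$, and

$$\tfrac{3\kappa}2E\operatorname{tr}W\le E\operatorname{tr}\bar GW+E\operatorname{tr}D^2G+\kappa^3r/2. \tag{7}$$

**Conclusion.** Add (6) and (7), and use (5). Since $E\operatorname{tr}\bar GV\ge0$ and $\frac54-\kappa\le2-\kappa$,

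$$(1-\kappa/2)\big(B'(1)-B\big)\le(1-\kappa)^2B+\kappa^3r/2 .$$

Write $B=r\psi(t)$ and choose $\kappa=t/(1+t)$. The right side becomes $r\kappa^2(1-\kappa/2)$, so

$$B'(1)\le r\big(\psi(t)+\kappa^2\big)=r\,t\,\psi'(t).$$

The same argument for the law of $\gamma\omega$ gives $\gamma B'(\gamma)\le r\,t(\gamma)\psi'(t(\gamma))$, that is, $\gamma t'(\gamma)\le t(\gamma)$. This proves the monotonicity. Finally, (4) gives

$$2\,\mathrm{MI}(\omega;y)\ge r\int_0^1\psi(\gamma t(1))\frac{d\gamma}\gamma=r\Lambda(t(1)),$$

which is the stated inequality. □

## B Proof of Theorem 4.2

We compare the true covariance with a posterior draw. The argument uses local entropy and mixes the draw with the truth, as is done for densities in [4]. The difficulty is that the variances are unbounded, and Lemma 3 deals with this.

For a positive definite matrix $A$ with eigenvalues $a_k$, and for $h\ge1$, put

$$\Delta_h(A)=\sum_k\min\{\ln^2a_k,\ |\ln a_k|,\ h\}.$$

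For a standard Gaussian vector $z$ and $Q\succ0$, put

$$g(Q)=2\ln\det\frac{I+Q}2,\qquad \Psi(Q)=z^\top(Q-I)z-g(Q).$$

For fixed $Q$ we have $Ee^{-\Psi(Q)/4}=1$. Let $\hat Q$ take finitely many values, with law $p$, and depend on $z$ arbitrarily. Then $E[p(\hat Q)e^{-\Psi(\hat Q)/4}]\le1$, and Jensen's inequality gives

$$E\Psi(\hat Q)\ge-4H(\hat Q). \tag{8}$$

Also, for a non-negative integer variable $N$, comparison with the law proportional to $(1+N)^{-2}$ gives

$$H(N)\le1+2E\ln(1+N). \tag{9}$$

**Lemma 2.** *Let $(M,J)$ take finitely many values and depend on $z$ arbitrarily. Suppose that $M\succ0$ lies in a fixed affine space of symmetric matrices of dimension at most $s$. Suppose also that $M'\preceq22M''$ for any two values $M',M''$ with the same label $J$. Then*

$$E\Psi(M^{-1})\ge-4H(J)-Cs-Cs\ln\big(1+E\Delta_1(M)/s\big).$$

*Proof.* For each label $j$, let $M_j$ minimize $\Delta_1$ among the values with that label. On the direction space of the affine space, define the norm

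$$\|U\|_j=\max\big\{\|M_j^{-1/2}UM_j^{-1/2}\|,\ s^{-1/2}\|M_j^{-1/2}UM_j^{-1/2}\|_F\big\}.$$

We first show that every value $M$ with label $j$ satisfies

$$\|M-M_j\|_j^2\le C\big(1+\Delta_1(M)/s\big). \tag{10}$$

The matrix $Y=M_j^{-1/2}(M-M_j)M_j^{-1/2}$ has operator norm at most $21$. Intersect the spectral subspaces of $M$ and $M_j$ for the interval $[1/e,e]$, and let the columns of $O$ be an orthonormal basis of the intersection. Its codimension is at most $2\Delta_1(M)$. Moreover,

$$O^\top M_jO\succeq I/e,\qquad \|O^\top(M-M_j)O\|_F\le\|O^\top(M-I)O\|_F+\|O^\top(M_j-I)O\|_F\le C\sqrt{\Delta_1(M)}.$$

Hence the compression of $Y$ by the isometry $M_j^{1/2}O(O^\top M_jO)^{-1/2}$ has squared Frobenius norm at most $C\Delta_1(M)$. The remaining blocks of $Y$ contribute at most $2\cdot21^2$ times the codimension. This proves (10).

Put $\varepsilon=1/88$. For each $j$, choose a maximal $\varepsilon$-separated set, in $\|\cdot\|_j$, among the values with label $j$. Let $\tilde M$ be a nearest point to $M$ in the set for its label, and let $N=\lfloor\|\tilde M-M_J\|_J\rfloor$. Given $(J,N)$, a volume comparison leaves at most $(1+2(N+1)/\varepsilon)^s$ choices of $\tilde M$. By (9), (10) and Jensen's inequality,

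$$H(J,\tilde M)\le H(J)+Cs+Cs\ln\big(1+E\Delta_1(M)/s\big). \tag{11}$$

For $\|U\|_J\le2\varepsilon$, set

$$Z=\tilde M^{-1/2}U\tilde M^{-1/2},\qquad Q_U=\tilde M^{-1/2}(I-Z)\tilde M^{-1/2},\qquad T=(I+\tilde M)^{-1/2}.$$

Then $\|Z\|\le1/2$ and $\|Z\|_F^2\le s/4$. Consider the affine function

$$\alpha(U)=z^\top(Q_U-I)z-g(\tilde M^{-1})+2\operatorname{tr}T^2Z .$$

For symmetric $Y\succ-I$ we have

$$g\big(\tilde M^{-1/2}(I+Y)\tilde M^{-1/2}\big)-g(\tilde M^{-1})=2\ln\det(I+TYT).$$

We combine this with three elementary facts: $-Z\preceq(I+Z)^{-1}-I\preceq-Z+2Z^2$; $\ln(1+x)\le x$; and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. They give

$$\Psi\big((\tilde M+U)^{-1}\big)\ge\alpha(U)-s,\qquad \Psi(Q_U)\le\alpha(U)+s/2 .$$

The $\varepsilon$-ball of $\|\cdot\|_j$ lies in the convex hull of at most $5^s$ fixed points of norm at most $2\varepsilon$, obtained by doubling an $\varepsilon/2$-net. Since $\alpha$ is affine, one of these points, $\hat U$, satisfies $\alpha(\hat U)\le\alpha(M-\tilde M)$. Thus $\Psi(M^{-1})\ge\Psi(Q_{\hat U})-2s$, and $H(Q_{\hat U})\le H(J,\tilde M)+s\ln5$. Now apply (8) and (11). □

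The next lemma selects a reference scale for every variance. It uses an extremal choice of weights, in the spirit of Lewis [15].

**Lemma 3.** *Let $F(v)=\sum_{j=1}^sv_jF_j$ with $F_j\succeq0$, and let $h,b>0$. There is $v^*\in(0,b]^s$ such that $F(v^*)$ has at most $s/h$ eigenvalues in $[e,\infty)$, and such that for all $v\in[0,b]^s$ and $u\ge1$,*

$$u\cdot\#\{j:v_j\ge e^uv_j^*\}\le s+h\sum_k\min\{u,\ \ln_+\lambda_k(F(v))\},$$

*where $\lambda_k$ denotes the $k$-th largest eigenvalue.*

*Proof.* Put $\phi(v)=\sum_k\ln_+\lambda_k(F(v))$, and let $v^*$ maximize $\sum_j\ln v_j-h\phi(v)$ over $(0,b]^s$. A maximizer exists because the objective is continuous and tends to $-\infty$ when a coordinate tends to zero. Comparison with $v^*/e$ gives $\phi(v^*)-\phi(v^*/e)\le s/h$, which proves the first claim.

Let $\mathcal J=\{j:v_j\ge e^uv_j^*\}$. Let $w_j=e^uv_j^*$ on $\mathcal J$ and $w_j=0$ elsewhere. Comparison with $(v^*+w)/2$ gives

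$$u|\mathcal J|-s\ln2\le h\big[\phi((v^*+w)/2)-\phi(v^*)\big].$$

Put $\Gamma=I+(F(v^*)-I)_+$ and $Y=(F(w)-I)_+$. Then $\phi(v^*)=\ln\det\Gamma$ and $F((v^*+w)/2)\preceq\Gamma+Y/2$. As $\Gamma\succeq I$, the bracket is at most

$$\ln\det\big(I+\tfrac12\Gamma^{-1/2}Y\Gamma^{-1/2}\big).$$

The $k$-th eigenvalue of $\Gamma^{-1/2}Y\Gamma^{-1/2}$ is at most $(\lambda_k(F(v))-1)_+$, because $w\le v$. It is also at most $e^u$, because $Y\preceq F(w)\preceq e^u\Gamma$. Since $\ln(1+e^u/2)\le u$, the second claim follows. □

We now prove the theorem. Let $\omega'$ be a posterior draw, conditionally independent of $\omega$ given $y$. The joint law of $(\omega,\omega',y)$ is unchanged when $\omega$ and $\omega'$ are swapped. Put

$$\Sigma=I+K_\omega,\qquad\Sigma'=I+K_{\omega'},\qquad z=\Sigma^{-1/2}y,\qquad A=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}.$$

Given $\omega$, the vector $z$ is standard Gaussian. For $h\ge2$, let $\theta=e^{-h}$ and $M=\theta I+(1-\theta)A$. We bound $E\Psi(M^{-1})$ from both sides.

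**Upper bound by symmetry.** The swap and $\Sigma\succeq I$ give

$$B(\pi)=\tfrac12E\|(\Sigma^{-1}-\Sigma'^{-1})y\|^2\le2E\big\|\big(\Sigma^{-1}-2(\Sigma+\Sigma')^{-1}\big)y\big\|^2\le2E\|(I-A)(I+A)^{-1}z\|^2 .$$

The swap also gives $Ez^\top(A^{-1}-I)z=Ey^\top(\Sigma'^{-1}-\Sigma^{-1})y=0$. With $\mu(a)=\theta+(1-\theta)a$, we have

$$\frac1{\mu(a)}-1=(1-\theta)\Big(\frac1a-1\Big)-\theta(1-\theta)\frac{(1-a)^2}{a\mu(a)},\qquad a\mu(a)\le(1+a)^2 .$$

Hence $Ez^\top(M^{-1}-I)z\le-c\theta B(\pi)$.

The swap inverts the eigenvalues $a_k$ of $A$. With $x_k=(1-a_k)^2/a_k=2\cosh(\ln a_k)-2$, it follows that

$$Eg(M^{-1})=E\sum_k\ln\frac{(1+1/\mu(a_k))(1+1/\mu(1/a_k))}4=E\sum_k\ln\Big(1+\frac{(1-\theta)(1-3\theta)\,x_k}{4(1+\theta(1-\theta)x_k)}\Big).$$

Each summand is at least $\ln(1+c\min\{x_k,e^h\})$, and hence at least a constant times $\min\{\ln^2a_k,|\ln a_k|,h\}$. Therefore

$$E\Psi(M^{-1})\le-c\big(e^{-h}B(\pi)+E\Delta_h(A)\big). \tag{12}$$

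**Lower bound by entropy.** Condition on $\omega$. Apply Lemma 3 with $F_j=e^{-1}\Sigma^{-1/2}K_j\Sigma^{-1/2}$ and a box containing the support of $\pi$. Note that $A=\Sigma^{-1}+eF(\omega')$. Let $\mathcal V$ be the spectral subspace of $F(v^*)$ for $[0,e)$. It has codimension at most $s/h$, and it does not depend on $z$ or $\omega'$. Define the label $J=(J_1,\dots,J_s)$ by

$$J_j=\Big\lfloor\ln\Big(1+\frac{\omega_j'}{\theta v_j^*}\Big)\Big\rfloor .$$

Two values $v,\tilde v$ of $\omega'$ with the same label satisfy $v\le e(\tilde v+\theta v^*)$. The corresponding compressions to $\mathcal V$ then satisfy $A_{\mathcal V}\preceq e\tilde A_{\mathcal V}+e^3\theta I$, and so $M_{\mathcal V}\preceq22\tilde M_{\mathcal V}$. Thus Lemma 2 applies to $M_{\mathcal V}$ and $z_{\mathcal V}$.

To return to the full space, use $z^\top M^{-1}z\ge z_{\mathcal V}^\top(M_{\mathcal V})^{-1}z_{\mathcal V}$ and $E\|z_{\mathcal V^\perp}\|^2\le s$. The function $2\ln((1+1/\mu)/2)$ is decreasing and is at most $2h$ for $\mu\ge\theta$. Eigenvalue interlacing therefore gives $g(M^{-1})\le g((M_{\mathcal V})^{-1})+2s$. Interlacing, applied separately to eigenvalues above and below $1$, also gives $\Delta_1(M_{\mathcal V})\le\Delta_1(M)$. Finally $\Delta_1(M)\le\Delta_h(A)$, since $\mu(a)$ lies between $a$ and $1$. Averaging over $\omega$, we obtain

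$$E\Psi(M^{-1})\ge-4H(J\mid\omega)-Cs-Cs\ln\big(1+E\Delta_h(A)/s\big).$$

Combining this with (12) and absorbing the logarithm yields

$$e^{-h}B(\pi)+E\Delta_h(A)\le C\big(s+H(J\mid\omega)\big). \tag{13}$$

**Closing the estimate.** Let $\Xi=\sup_{u\ge2}u^{-1/2}E\Delta_u(A)$. This is finite because $\pi$ has finite support. Fix $\nu\ge1$, and put $u_0=(\nu h)^2\ge h+2$ and $\rho_j=\ln_+(\omega_j'/v_j^*)$. Since $1+J_j\le u_0+\rho_j$,

$$\ln(1+J_j)\le\ln(2u_0)+\int_{u_0}^\infty\mathbf 1\{\rho_j\ge u\}\frac{du}u .$$

Because $F(\omega')\preceq A/e$, Lemma 3 gives $\#\{j:\rho_j\ge u\}\le(s+h\Delta_u(A))/u$. By (9),

$$H(J\mid\omega)\le s+2s\ln(2u_0)+2\int_{u_0}^\infty\frac{s+h\Xi\sqrt u}{u^2}\,du\le Cs\ln(\nu h)+\frac{4\Xi}\nu .$$

Thus (13) becomes

$$e^{-h}B(\pi)+E\Delta_h(A)\le C\big(s\ln(\nu h)+\Xi/\nu\big)\qquad\text{for all }h\ge2,\ \nu\ge1 .$$

Divide by $\sqrt h$ and take the supremum over $h$. This gives $\Xi\le Cs(1+\ln\nu)+C\Xi/\nu$. Taking $\nu$ to be a large absolute constant, we get $\Xi\le Cs$. The case $h=2$ then gives $B(\pi)\le C_0s$. □

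## C Proof of Theorem 4.4

We use an area argument of the kind developed for all-or-nothing transitions [17, 19], together with chi-square thresholding for group selection (cf. [5]).

Let $t_0=\Lambda^{-1}(2L/m)$. Since $\Lambda(t)\le t^2/2$ and $t\le1+\psi(t)$, we have $mt_0^2\ge4L$ and $t_0\le1+4L/m$.

Draw $S$ uniformly from the subsets of size at most $s$, and set $\omega=t\mathbf 1_S$. Then $H(S)\ge s\max\{L-1,\ln2\}\ge0.4\,sL$. For $\delta^2t<t'<t$, define

$$\hat S=\Big\{j:\frac1m\sum_\ell\big(x_j^{(\ell)\top}y^{(\ell)}\big)^2>1+t'\Big\}.$$

Given $S$, the variables $x_j^{(\ell)\top}y^{(\ell)}$ are centered Gaussians, independent across $\ell$. Their variances are at least $1+t$ if $j\in S$, and at most $1+\delta^2t$ otherwise. The Chernoff bound gives

$$E|\hat S\triangle S|\le d\exp\Big\{-\frac m2\Lambda\Big(\frac{t'-\delta^2t}{1+\delta^2t}\Big)\Big\}+s\,P\Big(\frac{\chi_m^2}m\le\frac{1+t'}{1+t}\Big). \tag{14}$$

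If this is at most $\eta s$ with $\eta\le1$, then subadditivity and concavity of entropy give

$$H(S\mid y)\le H(\hat S\triangle S)\le\eta s\big(L+\ln(1/\eta)\big). \tag{15}$$

On the other hand, $B(\gamma)\le m\mathcal R_s(X)$ for every $\gamma$. Comparison with the zero predictor gives $B(\gamma)\le E\operatorname{tr}\psi(\gamma K_\omega)\le sm\psi(\gamma(1+\delta)t)$. By (4),

$$\frac2m\mathrm{MI}(S;y)\le\int_0^{(1+\delta)t}\min\{\mathcal R_s(X),\ s\psi(u)\}\frac{du}u. \tag{16}$$

**Part (a).** Fix $\varepsilon>0$, and take $t'=(1+2\varepsilon)t_0$ and $t=(1+3\varepsilon)t_0$. Since $\delta^2(1+t_0)\to0$, the argument of $\Lambda$ in (14) is eventually at least $(1+\varepsilon)t_0$. By convexity of $\Lambda$, the first term is then at most $de^{-(1+\varepsilon)L}=o(s)$. By Chebyshev's inequality, the probability in the second term is at most $2(1+t)^2/(m\varepsilon^2t_0^2)$. This tends to zero because $m\to\infty$ and $mt_0^2\to\infty$. Hence (15) gives

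$$\frac2m\mathrm{MI}(S;y)\ge(1-o(1))\,s\Lambda(t_0).$$

Suppose that $\mathcal R_s(X)\le a^2s\psi(t_0)$ along a subsequence, for some fixed $a\in(0,1)$. Then $\mathcal R_s(X)\le s\psi(at_0)$, and (16) yields

$$(1-o(1))\Lambda(t_0)\le\Lambda(at_0)+\psi(at_0)\ln\frac{(1+\delta)(1+3\varepsilon)}a .$$

Since $\psi(u)/u$ is increasing, $\Lambda(t_0)-\Lambda(at_0)\ge(1/a-1)\psi(at_0)$. Also $\Lambda(t_0)\le a^{-2}\psi(at_0)$. Dividing by $\psi(at_0)$ and passing to the limit gives

$$1/a-1-\ln(1/a)\le\ln(1+3\varepsilon).$$

The left side is positive, so this fails for small $\varepsilon$. Since $\psi(t_0)=\Phi(2L/m)$, part (a) follows.

**Part (b).** Here $\delta=0$. Take $t'=bt_0$ and $t=b^2t_0$, with $b$ large. The first term of (14) is at most $de^{-bL}\le se^{-b}$. For the second, put $x=(1+t')/(1+t)$.

- If $t_0\ge b^{-3/2}$, then $x\le2b^{-1/2}$. The Chernoff bound makes the probability at most $(ex)^{m/2}\le(ex)^{1/2}$.
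- If $t_0<b^{-3/2}$, then $1-x\ge bt_0$. Chebyshev's inequality makes the probability at most $2/(mb^2t_0^2)\le b^{-2}$.

For a large absolute constant $b$, (15) therefore gives $\mathrm{MI}(S;y)\ge sL/5$. In (16), bound the minimum by the geometric mean and use $\psi(u)\le(u/t)\psi(t)$. This gives

$$\frac{sL}{5m}\le\sqrt{\mathcal R_s(X)\,s\psi(t)} .$$

Since $\psi(t)\le b^4\psi(t_0)\le4b^4L/m$, we conclude that $\mathcal R_s(X)\ge sL/(100b^4m)$. □
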